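# Inside the Completeness Assumption: Compositional Bellman Targets Share Linear Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-sample analyses of deep Q-learning assume that the Bellman operator maps all networks into one class of compositional Hölder functions. Such classes are the standard example on which deep networks beat linear approximation. We ask which environments satisfy this assumption, and show that it forces linear structure. Let the class have smoothness $s^*$ and intrinsic dimension $d^*$, and put $\alpha=s^*/d^*$. Then there are $m$ features, depending only on the environment, whose span approximates all Bellman targets uniformly within $O(m^{-\alpha}\sqrt{\log m})$. The exponent is optimal and equals that of deep networks. The transition kernel itself is within $O(m^{1/2-\alpha})$ of rank $m$ in total variation. For $\alpha\le1$, a hashing construction shows that the lost exponent $1/2$ cannot be recovered in high dimension. Finally, we bound concentrability by metric entropy. It follows that, for any complete class of polynomial entropy, an exploring learner attains the regression rate without mixing, coverage or eluder-dimension assumptions.

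## 1 Introduction

Deep Q-learning solves a sequence of regression problems, each with the Bellman backup of the previous network as its target. Rates of convergence require these targets to be regular. Fan et al. (2020) assume that they all belong to a class of compositions of smooth functions. Halgryn et al. (2026) extend this analysis to $\tau$-mixing replay data and allow the intermediate representations to have low Minkowski dimension. They motivate the assumption by modular dynamics and low-dimensional latent variables.

A compositional class is far from any linear space of moderate dimension. Networks approximate it at a rate set by its intrinsic dimension, whereas linear spaces pay for the ambient dimension. Moreover, the assumption lets every target have its own inner functions. It therefore appears to describe environments whose representation must be relearned at every update. This suggests the following question:

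> **Can a compositionally Bellman complete environment require a nonlinear function class at all?**

We show that, up to a factor $\sqrt{\log m}$, it cannot. Our contributions are the following.

- **Shared features.** One space of dimension $m$ approximates all Bellman targets within $m^{-\alpha}\sqrt{\log m}$ in the supremum norm. This follows from a general inequality that does not use compositionality (Theorem 3.4).
- **Low-rank kernels.** The kernel is within $m^{1/2-\alpha}$ of rank $m$, and the threshold $\alpha=1/2$ is sharp. Below it, approximation by linear MDPs can suffer from the ambient dimension, although linear approximation of the targets does not (Theorem 3.6).
- **Coverage and exploration.** For $\alpha>1$, completeness implies concentrability for a suitable sampling distribution. For every $\alpha$, the rate $n^{-s^*/(2s^*+d^*)}$ is attainable by exploration (Theorems 3.7 and 3.8).

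**Related Work.** Our class is that of Nagler and Langer (2026), which extends Schmidt-Hieber (2020). Low-rank transitions are known to imply completeness of a linear class (Jin et al., 2020; Zanette et al., 2020). The closest converse we know is Proposition 5.1 of Jin et al. (2020). It starts from a class that is already linear and is exactly closed under all policy-evaluation operators.

Wang et al. (2020) assume, as we do, closure for all bounded value functions. Their guarantee depends on both entropy and eluder dimension. For finite action sets, we show that entropy alone controls the sample complexity. Our algorithm adapts the optimism of Jin et al. (2021) and the coverability argument of Xie et al. (2023).

Comparisons between entropy and linear widths are classical. Carl (1981) bounds the former by the latter. Converses under geometric conditions appear in Gordon et al. (1987), Pajor and Tomczak-Jaegermann (1989), and, for convex hulls in Hilbert space, Carl et al. (2013). We need a converse for Markov kernels in the supremum norm. Its proof combines the determinant maximization of Lewis (1978) with the random subspaces of Kashin (1977) and Carl and Pajor (1988). We also use the eigenvalue argument of Carl and Triebel (1980). The lower bound uses the count-min sketch (Cormode and Muthukrishnan, 2005) and the $L^1$-rigidity of independent signs (Malykhin, 2024).

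**Notation.** All functions are measurable, and $|\cdot|$ is the Euclidean norm. For a signed measure, $\mu v=\int v\,d\mu$ and $\|\mu\|=\sup_{\|v\|_\infty\le1}|\mu v|$. We write $\mathcal N(u,\mathcal H)$ for the covering number of $\mathcal H$ in the supremum norm. Constants hidden by $\lesssim$ may depend on the function class and on $\gamma$.

## 2 Theoretical framework

### 2.1 Markov decision processes and linear structure

Consider an MDP with a standard Borel state space $\mathcal S$, a finite action set $\mathcal A$, and discount factor $\gamma\in(0,1)$. Rewards are scaled to lie in $[-(1-\gamma),1-\gamma]$. For $x=(z,a)\in\mathcal X=\mathcal S\times\mathcal A$, let $r(x)$ be the mean reward and $P_x$ the law of the next state. With $Pv(x)=P_xv$ and $V_Q(z)=\max_aQ(z,a)$, the Bellman operator is
$$\mathcal TQ=r+\gamma PV_Q .$$

**Definition 2.1.** Let $\mathcal V$ range over linear spaces of bounded functions on $\mathcal X$, and $\mathcal U$ over linear spaces of finite signed measures on $\mathcal S$. Set
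$$E^{\rm val}_m=\inf_{\dim\mathcal V\le m}\ \sup_{\|Q\|_\infty\le1}\ \inf_{f\in\mathcal V}\|\mathcal TQ-f\|_\infty,\qquad 
E^{\rm ker}_m=\inf_{\dim\mathcal U\le m}\ \sup_{x}\ \inf_{\mu\in\mathcal U}\|P_x-\mu\|.$$

The first quantity is a strong form of the inherent Bellman error of Zanette et al. (2020), since $Q$ need not lie in $\mathcal V$. The second measures the distance to the transition model of a linear MDP.

### 2.2 Entropy of a transition kernel

**Definition 2.2.** Let $\mathcal K=\{Pv:\|v\|_\infty\le1\}$ and
$$e_m=\inf\{u>0:\mathcal N(u,\mathcal K)\le2^m\}.$$
Let $N(\varepsilon)$ be the least size of a set $\mathcal X_0\subset\mathcal X$ such that every $P_x$ is within $\varepsilon$ of some $P_{x'}$ with $x'\in\mathcal X_0$.

Our main tool splits a kernel into a low-rank part and two remainders, which are small in different norms.

**Proposition 2.3 (Three-part decomposition).** Let $\mathcal X_0\subset\mathcal X$ be finite and $m\ge1$. There are $k<m$, points $x_1,\dots,x_k\in\mathcal X_0$, and a measure $\nu$ of total mass $k$ such that every $x\in\mathcal X_0$ admits a decomposition
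$$P_x=\sum_{i=1}^k\phi_i(x)P_{x_i}+\tau_x+g_x\nu,\qquad \|\tau_x\|\le4e_m,\qquad\|g_x\|_{L^2(\nu)}\le4\sqrt2\,e_m. \tag{2.1}$$

*Proof.* See Appendix B.1. ∎

## 3 Theoretical results

**Definition 3.1 (Compositional class).** Fix dimensions $D_0=D,D_1,\dots,D_\ell=1$, a constant $C\ge1$, and indices $d_{ij},s_{ij}\ge1$. The class $\mathcal G_0$ consists of the functions $g_\ell\circ\dots\circ g_1$ on $[0,1]^D$, where $g_i=(g_{ij})_j$ maps $[-C,C]^{D_{i-1}}$ to $[-C,C]^{D_i}$ and the following hold.

- (C) Each $g_{ij}$ depends on a subset of its coordinates.
- (S) Its Hölder norm of order $s_{ij}$ is at most $C$. Order $1$ means Lipschitz.
- (M) Let $\mathcal M_{ij}$ be the set of values taken by these coordinates as the input ranges over $[0,1]^D$. For every $\varepsilon\le1$, it is covered by $C\varepsilon^{-d_{ij}}$ cubes of side $\varepsilon$.

Put $\mathcal G=\{g:g(\cdot,a)\in\mathcal G_0\text{ for all }a\}$ and $\alpha=s^*/d^*=\min_{i,j}s_{ij}/d_{ij}$.

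Condition (M) is the Minkowski-dimension condition, stated uniformly over the class.

**Assumption 3.2.**

- (A1) **Compactness:** $\mathcal S=[0,1]^D$.
- (A2) **Bellman completeness:** $\mathcal TQ\in\mathcal G$ for all $Q$ in a dense subset of the unit ball of $C(\mathcal X)$.

In Halgryn et al. (2026), $\mathcal G$ is fixed while the networks grow with the sample size. When their width tends to infinity, they form the dense set in (A2).

**Proposition 3.3.** Under Assumption 3.2, $\mathcal TQ$ belongs to the uniform closure $\overline{\mathcal G}$ whenever $\|Q\|_\infty\le1$. Moreover, for $u,\varepsilon\le1$,
$$\log\mathcal N(u,\overline{\mathcal G})\lesssim u^{-1/\alpha},\qquad e_m\lesssim m^{-\alpha},\qquad N(\varepsilon)\lesssim\varepsilon^{-D}.$$

*Proof.* See Appendix B.2. ∎

**Theorem 3.4 (Shared linear features).** There is an absolute constant $C_0$ such that, for every MDP, every $m\ge1$, and every $\varepsilon>0$ with $N(\varepsilon)<\infty$,
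$$E^{\rm val}_{2m}\le C_0\,e_m\sqrt{\log(2N(\varepsilon))}+\varepsilon. \tag{3.1}$$
In particular, under Assumption 3.2,
$$E^{\rm val}_m\lesssim m^{-s^*/d^*}\sqrt{\log m},\qquad m\ge2 .$$

*Proof.* See Appendix B.3. ∎

For comparison, the networks of Nagler and Langer (2026), with width parameter $W$ and depth parameter $L$, achieve error $(WL)^{-2s^*/d^*}$. Up to the logarithm, $(WL)^2$ fixed features do equally well. The same features serve every iteration and every sampling distribution.

*Proof sketch.* The targets form a convex set, but convexity is not enough. The symmetric convex hull of $2m$ Walsh functions has $m$-th entropy number of order $m^{-1/2}$ up to logarithms, yet no $m$-dimensional space approximates it.

What we use is that $\mathcal K$ is a linear image of a cube. The volumes of its projections are therefore integrals of determinants, and small entropy makes these determinants small. Extending a maximal determinant by one row and one column gives (2.1). The first term of (2.1) is linear in $k$ features, and the second is already small. The third can have total variation of order $\sqrt m\,e_m$. Adding $m$ random features reduces its contribution to order $e_m\sqrt{\log(2N(\varepsilon))}$. ∎

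**Corollary 3.5 (No nonlinear class has a better exponent).** Suppose that $N(\varepsilon)$ grows at most polynomially in $1/\varepsilon$. Then
$$\sup\{a\ge0:E^{\rm val}_m=O(m^{-a})\}=\sup\{a\ge0:e_m=O(m^{-a})\}.$$

*Proof.* One inequality is (3.1). For the other, adjoining $r$ to $\mathcal V$ shows that $E_m^{\rm val}=O(m^{-a})$ gives the same decay for the Kolmogorov numbers of $P$. By Carl (1981), Kolmogorov numbers of order $m^{-a}$ imply entropy numbers of order $m^{-a}$. ∎

The coefficients of the random features depend nonlinearly on $V_Q$. Theorem 3.4 therefore does not give a low-rank kernel with the same accuracy, and in general none exists.

**Theorem 3.6 (Distance to a linear MDP).**

(i) If $N(\varepsilon)<\infty$ for all $\varepsilon>0$, then $E_m^{\rm ker}\le7\sqrt m\,e_m$. In particular, under Assumption 3.2, $E^{\rm ker}_m\lesssim m^{1/2-\alpha}$.

(ii) Let $d,D\in\mathbb N$, $1\le s\le d$ and $\alpha=s/d$. There is a class $\mathcal G$ on $[0,1]^D$ with $(d^*,s^*)=(d,s)$ such that, for every $m$, some MDP satisfying Assumption 3.2 for this class has
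$$E^{\rm ker}_m\gtrsim m^{-(\alpha-1/2)_+-(3s+2)/D}.$$

*Proof.* See Appendices B.3 and B.4. ∎

Thus, for $\alpha\le1$, the best exponent valid in all ambient dimensions is exactly $(\alpha-1/2)_+$.

Completeness also limits how many different regions the transitions can reach. Put $\kappa_m=4\sum_{k=1}^me_k$.

**Theorem 3.7 (Entropy bounds concentrability).** For every MDP and $m\ge1$, there is a measure $\nu_m$ of mass at most $\kappa_m$ such that
$$P_x(B)\le\nu_m(B)+\kappa_m/m\qquad\text{for all }x\text{ and }B. \tag{3.2}$$
If $\kappa_\infty<\infty$, then $P_x\le\kappa_\infty\nu$ for all $x$ and a single probability measure $\nu$. Under Assumption 3.2, this holds whenever $s^*>d^*$.

*Proof.* See Appendix B.5. ∎

When $\kappa_\infty<\infty$, take $\sigma=\nu\otimes{\rm Unif}(\mathcal A)$. After one or more steps of any policy, the state-action law has density at most $\kappa_\infty|\mathcal A|$ with respect to $\sigma$. The concentrability assumption of Halgryn et al. (2026) thus holds for this $\sigma$.

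A learner does not know $\nu$, and for $s^*<d^*$ no uniform bound of this kind holds. Nevertheless, (3.2) suffices for exploration. Suppose that episodes start from a known law $\mu_0$.

**Theorem 3.8 (Exploration at the regression rate).** Let $\mathcal H$ be any known class of functions $\mathcal X\to[-1,1]$ that contains $\mathcal TQ$ whenever $\|Q\|_\infty\le1$. Suppose that $\log\mathcal N(u,\mathcal H)\le C_1u^{-1/\alpha}$ for $u\le1$. With probability at least $1-\delta$, the policies computed by Algorithm 1 in $n$ episodes satisfy
$$\frac1n\sum_{t=1}^n\mu_0(V^*-V^{\pi_t})\le C_2\left(\frac{|\mathcal A|\log(2/\delta)}{n}\right)^{\alpha/(2\alpha+1)},$$
where $C_2$ depends only on $C_1$, $\alpha$ and $\gamma$.

*Proof.* See Appendix B.6. ∎

Under Assumption 3.2 the rate is $n^{-s^*/(2s^*+d^*)}$, with no logarithmic factor in $n$. For Hölder classes this is already the minimax rate of binary classification (Yang, 1999), which is the special case of two actions and independent states. Eluder-dimension bounds do not give this rate. For example, minima of $D$ univariate Lipschitz functions have $\alpha=1$, but they include of order $u^{-D}$ disjoint pyramids of height $u$.

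## 4 Examples

**The class itself has no good linear approximation.** Compose an affine map with a univariate $s$-Hölder function, so that $\alpha=s$. For large $C$, this class contains the orthogonal functions $q^{-s}\cos(2\pi\langle k,z\rangle)$, $k\in\{1,\dots,q\}^D$. Taking $q^D\asymp m$ with $q^D\ge2m$ shows that every $m$-dimensional space has error $\gtrsim m^{-s/D}$, as in Barron (1993). By Theorem 3.4, the targets of any one complete environment are approximated at rate $m^{-s}\sqrt{\log m}$.

**The exponent $\alpha$ and the threshold $\alpha=1$ are sharp.** Split $[0,1]^d$ into $M=q^d$ cubes with centres $z_i$. Let $b$ be smooth and supported in $(-\frac12,\frac12)^d$, with $0\le b\le b(0)=1$. Put $b_i(z)=q^{-s}b(q(z-z_i))$. Take zero rewards and
$$P_{z,a}=\Big(1-\sum_ib_i(z)\Big){\rm Leb}+\sum_ib_i(z)\delta_{z_i}.$$
All targets lie in an $s$-Hölder ball that does not depend on $q$.

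If $v$ vanishes off the centres, then $Pv(z_i,a)=M^{-\alpha}v(z_i)$. Every proper subspace of $\mathbb R^M$ is at $\ell_\infty$-distance $1$ from some sign vector. Hence $E^{\rm val}_{M-1}\ge\gamma M^{-\alpha}$. Also, a measure dominating all $P_x$ has mass at least $M^{1-\alpha}$, which is unbounded for $\alpha<1$.

## 5 Conclusion & limitations

Compositional Bellman completeness implies approximate linear Bellman completeness with the same exponent. Under this assumption, a deep network may be needed to find the features, but the features need not change between updates. The assumption also supplies enough coverage for exploration at the regression rate.

The features depend on the unknown MDP, so Theorem 3.4 is a structural result and does not provide an estimator. We use closure for networks of all sizes, and closure for one finite architecture is not covered. We do not know whether the factor $\sqrt{\log m}$ is necessary. For $\alpha>1$, we only locate the optimal exponent of $E^{\rm ker}_m$ between $\alpha-\frac12$ and $\alpha$. Finally, Algorithm 1 uses resets and exhaustive search, so Theorem 3.8 is not a guarantee for DQN itself.

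## Appendix A. Exploration algorithm

We may assume $|\mathcal A|\log(2/\delta)\le n$, since otherwise Theorem 3.8 is trivial. Choose $\varepsilon=2^{-J}\le1$ with $\varepsilon^{2+1/\alpha}\asymp|\mathcal A|\log(2/\delta)/n$. For each scale $u=2^{-j}$, $0\le j\le J$, fix a minimal $u$-net $\mathcal H_u\subset\mathcal H$. For $f,g\in\mathcal H_u$, set
$$\ell_u=\log\big(6(j+1)^2|\mathcal H_u|^2/\delta\big),\qquad\psi_{fg}=\mathbf 1\{f-g>6u\}.$$
Let $d^\pi$ be the normalized discounted state occupancy of $\pi$ started from $\mu_0$.

**Algorithm 1.** For $t=1,\dots,n$:

1. Say that $f\in\mathcal H_u$ *passes* if, for every $g\in\mathcal H_u$,
$$\sum_{i<t}\psi_{fg}(X_i)\big[f(X_i)-R_i-\gamma V_f(Z_i')-3u\big]\le\frac{\ell_u}{2u}.$$
2. Call $f\in\mathcal H_\varepsilon$ a *candidate* if, at every scale $u$, it is within $2u$ of a passing element of $\mathcal H_u$. Let $f_t$ be a candidate maximizing $\mu_0V_f$. If there is none, take any $f_t\in\mathcal H_\varepsilon$.
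3. Let $\pi_t$ be greedy for $f_t$. Run it for a geometric time to obtain $Z_t\sim d^{\pi_t}$.
4. Play a uniform action $A_t$. Record $X_t=(Z_t,A_t)$, the reward $R_t$, and the next state $Z_t'$.

## Appendix B. Proofs

In volume arguments we use covers of radius $e_m$. Formally, one takes a larger radius and lets it decrease to $e_m$.

### B.1 Proof of Proposition 2.3

Let $\lambda$ be the average of the $P_x$, $x\in\mathcal X_0$. The densities $p_x=dP_x/d\lambda$ are bounded. Call $w:\mathcal S\to\mathbb R^k$ *admissible* if $|w(z)|\le1$ for all $z$. Put $\Delta_0=1$ and
$$\Delta_k=\max\big|\det(P_{x_i}w_j)_{i,j\le k}\big|,$$
where the maximum is over $x_1,\dots,x_k\in\mathcal X_0$ and admissible $w$. It is attained because the admissible maps form a weakly compact subset of $L^2(\lambda;\mathbb R^k)$.

**Step 1: the determinants are small.** Fix $x_1,\dots,x_m$ and let $Z=\{(P_{x_i}v)_{i\le m}:\|v\|_\infty\le1\}$. The volume formula for zonoids (Vitale, 1991) states that
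$${\rm vol}(Z)=\frac{2^m}{m!}\int\big|\det(p_{x_i}(z_l))_{i,l}\big|\,d\lambda^{\otimes m}.$$
The integral Cauchy–Binet formula gives
$$\det(P_{x_i}w_j)=\frac1{m!}\int\det(p_{x_i}(z_l))\,\det(w_j(z_l))\,d\lambda^{\otimes m}.$$
For admissible $w$, Hadamard's inequality bounds the last determinant by $1$ in modulus. Hence $|\det(P_{x_i}w_j)|\le2^{-m}{\rm vol}(Z)$. Since $Z$ is covered by $2^m$ cubes of side $2e_m$, we obtain $\Delta_m\le(2e_m)^m$.

Let $k$ be the first index with
$$\Delta_{k+1}\le2e_m\Delta_k. \tag{B.1}$$
Then $k<m$ and $\Delta_k>0$. If $k=0$, then $\|P_x\|\le\Delta_1\le2e_m$, and we take $\tau_x=P_x$ and $\nu=0$. From now on, let $k\ge1$.

**Step 2: a maximizer determines $\nu$.** Let $x_1,\dots,x_k$ and $w$ attain $\Delta_k$. Put
$$p=(p_{x_i})_{i\le k},\qquad A=\int pw^\top d\lambda,\qquad f=A^{-1}p,$$
so that $\int fw^\top d\lambda=I$. For admissible $w'$ and $t\in[0,1]$, the map $(1-t)w+tw'$ is admissible. Therefore
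$$\det\Big((1-t)I+t\int fw'^\top d\lambda\Big)\le1.$$
Differentiating at $t=0$ yields $\int\langle f,w'\rangle\,d\lambda\le k=\int\langle f,w\rangle\,d\lambda$. Take $w'=f/|f|$, with $w'=0$ where $f=0$. This forces $f=|f|w$ almost everywhere. The measure $d\nu=|f|\,d\lambda$ thus satisfies
$$\nu(\mathcal S)=k,\qquad\int ww^\top d\nu=I,\qquad p\,d\lambda=Aw\,d\nu .$$

**Step 3: adding a row and a column.** Let $Y$ be the space of bounded $v$ with $P_{x_i}v=0$ for all $i\le k$. Take $v\in Y$ with $\|v\|_\infty\le1$ and $\int v^2d\nu\le\frac12$. Then $(\sqrt{1-v^2}\,w,\ v)$ is admissible in dimension $k+1$.

Use this map with the rows $x_1,\dots,x_k,x$, where $x\in\mathcal X_0$. The resulting matrix has last column $(0,\dots,0,P_xv)^\top$. Its upper left block is $A(I-E)$, where
$$E=\int\big(1-\sqrt{1-v^2}\big)ww^\top d\nu .$$
The matrix $E$ is positive semidefinite, and ${\rm tr}\,E\le\int v^2d\nu\le\frac12$. Hence $\det(I-E)\ge1-{\rm tr}\,E\ge\frac12$, and so $\Delta_{k+1}\ge\frac12\Delta_k|P_xv|$. By (B.1) and homogeneity,
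$$|P_xv|\le4e_m\max\big\{\|v\|_\infty,\sqrt2\,\|v\|_{L^2(\nu)}\big\}\qquad\text{for all }v\in Y. \tag{B.2}$$

**Step 4: duality.** Let $B(\mathcal S)$ be the space of bounded functions. Embed $Y$ in $B(\mathcal S)\oplus_\infty L^2(\nu)$ by $v\mapsto(v,\sqrt2v)$. By (B.2) and the Hahn–Banach theorem, there are $\tau_x\in B(\mathcal S)^*$ and $g_x\in L^2(\nu)$ with
$$\|\tau_x\|+\|g_x\|_{L^2(\nu)}/\sqrt2\le4e_m$$
such that $P_x-\tau_x-g_x\nu$ vanishes on $Y$. This functional is therefore a linear combination of $P_{x_1},\dots,P_{x_k}$. In particular, $\tau_x$ is a signed measure, and (2.1) holds. ∎

### B.2 Proof of Proposition 3.3

**Entropy of $\mathcal G$.** We use the classical Kolmogorov–Tikhomirov coding on a tree of cubes. Consider a component $g$ with indices $(d,s)$ and input set $\mathcal M$. There are finitely many choices for its active coordinates. Choose $J$ with $2^{-Js}\asymp u$. By (M), the dyadic subcubes of levels $j\le J$ that meet $\mathcal M$ form a tree with $O(2^{Jd})$ nodes.

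At each node of level $j$, record which children belong to the tree. Also record the derivatives $\partial^\beta g$ at its centre, for $\|\beta\|_1<s$, rounded to multiples of $2^{-j(s-\|\beta\|_1)}$. By Taylor's theorem, a parent's record leaves $O(1)$ possibilities for each child's record. The code therefore has $O(2^{Jd})=O(u^{-d/s})$ bits. Two components with the same code differ by $O(u)$ on all cubes of level $J$ in the tree.

Now take two compositions whose components have the same codes. Let $h,h'$ be the inputs to corresponding components $g,g'$. Since $g'$ is Lipschitz,
$$|g(h)-g'(h')|\le|g(h)-g'(h)|+|g'(h)-g'(h')|\lesssim u+|h-h'|.$$
By induction over the layers, the compositions differ by $O(u)$. Taking the product over actions gives $\log\mathcal N(u,\overline{\mathcal G})\lesssim u^{-1/\alpha}$.

**The kernel.** By continuity of $\mathcal T$, we have $r\pm\gamma Pv\in\overline{\mathcal G}$ for every continuous $v$ with $\|v\|_\infty\le1$. The members of $\overline{\mathcal G}$ share a Lipschitz constant $\Lambda$ in the state. Subtracting and taking the supremum over $v$ gives
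$$\|P_{z,a}-P_{z',a}\|\le\Lambda|z-z'|/\gamma.$$
Hence $N(\varepsilon)\lesssim\varepsilon^{-D}$.

For measurable $v$ with $\|v\|_\infty\le1$, choose a continuous $v'$ with $\|v'\|_\infty\le1$ and $P_x|v-v'|\le\varepsilon$ at all points of a finite $\varepsilon$-net. Then $\|Pv-Pv'\|_\infty\le3\varepsilon$. Thus $r+\gamma\mathcal K\subset\overline{\mathcal G}$, which also gives $e_m\lesssim m^{-\alpha}$. ∎

### B.3 Proofs of Theorems 3.4 and 3.6(i)

Take a set $\mathcal X_0$ of size $N=N(\varepsilon)$ as in Definition 2.2, and apply Proposition 2.3. Let $T$ be the convex hull of $\{\pm g_x:x\in\mathcal X_0\}$ in $L^2(\nu)$. It is finite-dimensional, and its Gaussian width satisfies $w(T)\le4\sqrt2\,e_m\sqrt{2\log(2N)}$.

The $M^*$ bound (Vershynin, 2018, Theorem 9.4.2) states that a standard Gaussian matrix $G$ with $m$ rows satisfies
$$\mathbb E\,{\rm diam}(T\cap\ker G)\le Cw(T)/\sqrt m$$
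with an absolute constant $C$. Hence there are $a_1,\dots,a_m\in L^2(\nu)$ such that every element of $T$ orthogonal to all of them has norm at most
$$\rho=8C\,e_m\sqrt{\log(2N)/m}.$$

Let $\mathcal W\subset\mathbb R^{\mathcal X_0}$ be spanned by the functions $x\mapsto\langle g_x,a_i\rangle$. For $\|v\|_\infty\le1$, duality between $\ell_\infty$ and $\ell_1$ gives
$${\rm dist}_\infty\big((\langle g_x,v\rangle)_x,\mathcal W\big)=\sup_{\|c\|_1\le1,\ c\perp\mathcal W}\Big\langle\sum_xc_xg_x,\,v\Big\rangle\le\rho\|v\|_{L^2(\nu)}\le\rho\sqrt m .$$
Indeed, $\sum_xc_xg_x$ lies in $T$ and is orthogonal to every $a_i$. By (2.1), the restriction of $Pv$ to $\mathcal X_0$ is within $4e_m+\rho\sqrt m$ of $\mathcal W+{\rm span}(\phi_1,\dots,\phi_k)$.

Extend these features to $\mathcal X$ by assigning to each $x$ the first $x'\in\mathcal X_0$ with $\|P_x-P_{x'}\|\le\varepsilon$. This adds at most $\varepsilon$ to the error. Adjoining $r$ gives a space of dimension at most $m+k+1\le2m$, which proves (3.1). The second claim of Theorem 3.4 follows from Proposition 3.3 with $\varepsilon=m^{-\alpha}$.

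For Theorem 3.6(i), the Cauchy–Schwarz inequality gives
$$\|\tau_x+g_x\nu\|\le4e_m\big(1+\sqrt{2(m-1)}\big)\le4\sqrt{3m}\,e_m\le7\sqrt m\,e_m .$$
So $E_m^{\rm ker}\le7\sqrt m\,e_m+\varepsilon$ for every $\varepsilon>0$. ∎

### B.4 Proof of Theorem 3.6(ii)

**The environment.** By Bertrand's postulate, there is a prime $q$ such that $M=q^D$ satisfies $100(m+1)\le M\le2^D\cdot100(m+1)$. Cut $[0,1]$ into $q$ equal intervals, and call their middle halves *cores*. Let $i(z)\in\mathbb F_q^D$ index the resulting cell that contains $z$. Put
$$b(z)=\min_{l\le D}{\rm dist}(z_l,\mathbb R\setminus\text{cores}),\qquad\eta=q^{-D(\alpha-1/2)_+-3s-1}.$$
Let $(\chi_i)$ be $\pm1$-valued functions on $\mathcal S$ that are independent and centred under Lebesgue measure. Take zero rewards and
$$P_{z,a}=\big(1+\eta\,b(z)\chi_{i(z)}\big){\rm Leb}.$$
For $\|v\|_\infty\le1$, put $c_i=\int v\chi_i$. Then $\sum_ic_i^2\le1$ by Bessel's inequality, and
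$$Pv(z,a)=\int v+\eta\,b(z)\,c_{i(z)}. \tag{B.3}$$

**Hashing the coefficients.** Rank the entries of $c$ by decreasing modulus. Cut the ranking after positions $q,q^2,\dots,q^D$, and split each group by sign. This writes $c$ as a signed sum of $2D$ nonnegative vectors. A vector $c'$ from group $j$ has at most $q^j$ nonzero entries, each at most $q^{-(j-1)/2}$.

Fix such a vector and put $n_j=\lceil(j+1)/d\rceil\le j/d+1$. Draw $D+1$ independent uniform linear maps $h_t:\mathbb F_q^D\to\mathbb F_q^{dn_j}$. Under one map, a given index collides with a different index in the support of $c'$ with probability at most $q^{j-dn_j}\le1/q$. Since $q^Dq^{-(D+1)}<1$, the maps can be chosen so that every index avoids such a collision under at least one of them. Then
$$c_i'=\min_tF_t(h_t(i)),\qquad F_t(y)=\max\{c_{i'}':h_t(i')=y\}, \tag{B.4}$$
where the maximum of the empty set is $0$.

**Membership in a fixed class.** Because of the factor $b$ in (B.3), it suffices to compute $\eta c_{i(z)}$ when all coordinates of $z$ lie in cores. We use the following layers.

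1. Univariate $2$-Lipschitz functions compute $i(z)/q$.
2. For each row $a\in\{0,\dots,q-1\}^D$ of $h_t$, a linear map with coefficients in $[0,1]$ computes $\langle a,i(z)\rangle/q^2$.
3. A $1$-Lipschitz function sends $n/q^2$ to $(n\bmod q)/q^3$ for every integer $n$.
4. Linear maps pack $n_j$ digits $y_l$ into each of $d$ coordinates, as $\sum_{l\le n_j}y_lq^{-l-2}$. Distinct hash values become points at distance at least $\theta=q^{-n_j-2}$.
5. A sum of disjoint smooth bumps of width $\theta$ sends the point encoding $y$ to $\eta F_t(y)$. Its $s$-Hölder norm is at most a constant times
$$\eta\,q^{-(j-1)/2}\theta^{-s}\le\eta\,q^{j(\alpha-1/2)+3s+1/2}\le1 .$$
6. Minima, affine maps and one product now yield (B.4), $b$, and $\gamma$ times (B.3). Minima are computed by $\min(a,a')=a-(a-a')_+$.

The architecture depends only on $D$ and $d$, and all intermediate values lie in a fixed bounded set. Multiply each component by a smooth cutoff equal to $1$ on that set, and pad the layers with coordinate maps. Definition 3.1 then holds with $C$ independent of $q$ and $v$.

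Assign the indices $(1,1)$ to the univariate Lipschitz components, $(t,t)$ to affine maps and products with $t$ arguments, and $(d,s)$ to the sums of bumps. Since $s\le d$, the smallest ratio is $s/d$. Hence Assumption 3.2 holds.

**Distance from rank $m$.** At the centre of cell $i$, the kernel equals $P_i=(1+\eta'\chi_i){\rm Leb}$, where $\eta'=\eta/(4q)$. Let $\tilde P_1,\dots,\tilde P_M$ span a space of dimension at most $m$. Passing to absolutely continuous parts increases neither this dimension nor the errors. We may therefore write $\tilde P_i=(1+\eta'u_i){\rm Leb}$, where the vectors $u(z)=(u_i(z))_i$ lie in a fixed subspace of $\mathbb R^M$ of dimension at most $m+1$.

By the Sauer–Shelah lemma, this subspace produces at most
$$\Big(\frac{eM}{m+1}\Big)^{m+1}\le(100e)^{M/100}\le e^{M/16}$$
patterns $(\mathbf 1\{u_i>0\})_i$. By Hoeffding's inequality, the uniform sign vector $\chi(z)$ disagrees with a given pattern in at most $M/4$ places with probability at most $e^{-M/8}$. Each disagreement contributes at least $1$ to $\|\chi(z)-u(z)\|_1$. This norm therefore exceeds $M/4$ with probability at least $1-e^{-M/16}\ge\frac12$.

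Integrating gives $\sum_i\|P_i-\tilde P_i\|\ge\eta'M/8$. Consequently,
$$E_m^{\rm ker}\ge\eta'/8\gtrsim m^{-(\alpha-1/2)_+-(3s+2)/D}.\qquad∎$$

### B.5 Proof of Theorem 3.7

We first show that the lattice supremum of any $m$ transition laws satisfies
$$\|P_{x_1}\vee\dots\vee P_{x_m}\|\le\kappa_m. \tag{B.5}$$
Partition $\mathcal S$ into sets $B_i$ on which $P_{x_i}$ has the largest density. The left side of (B.5) is the trace of $A=(P_{x_i}(B_j))_{i,j}$. Order the eigenvalues of $A$ so that $|\lambda_1|\ge\dots\ge|\lambda_m|$.

Fix $k\le m$. The eigenvalues of modulus at least $|\lambda_k|$ determine a real invariant subspace $F$ of some dimension $j\ge k$. Put $U=F\cap[-1,1]^m$. Every element of $AU$ is the restriction to $x_1,\dots,x_m$ of a member of $\mathcal K$. Hence $AU$ is covered by $2^k$ translates of $2e_kU$, where the factor $2$ comes from moving the centres into $F$. Comparing volumes in $F$ gives
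$$|\lambda_k|^j\le|\det(A|_F)|\le2^k(2e_k)^j .$$
Thus $|\lambda_k|\le4e_k$, and summing over $k$ proves (B.5).

To construct $\nu_m$, start from $\nu=0$. While some $x$ has $\|(P_x-\nu)_+\|>\kappa_m/m$, replace $\nu$ by $\nu\vee P_x$. Each replacement adds more than $\kappa_m/m$ to the mass. By (B.5), the procedure stops after fewer than $m$ steps, which gives (3.2).

If $\kappa_\infty<\infty$, choose increasing finite subsets of $\mathcal X$ along which the mass in (B.5) tends to its supremum over all finite subsets. The limit of their lattice suprema has mass at most $\kappa_\infty$. It dominates every $P_x$, because otherwise adjoining $x$ would exceed the supremum. Normalizing it gives $\nu$. ∎

### B.6 Proof of Theorem 3.8

Write $d_t=d^{\pi_t}$. Hidden constants in this proof depend only on $C_1$, $\alpha$ and $\gamma$.

**Concentration.** Fix $u$ and $f,g\in\mathcal H_u$. Put $\psi_i=\psi_{fg}(X_i)$ and $\xi_i=\mathcal Tf(X_i)-R_i-\gamma V_f(Z_i')$. Let $\bar\psi_i$ be the mean of $\psi_{fg}$ under $d_i\otimes{\rm Unif}(\mathcal A)$.

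Given the past and $X_i$, the variable $\xi_i$ is centred and lies in an interval of length $2$. By Hoeffding's lemma, $\exp\sum_{i<t}(\pm2u\psi_i\xi_i-2u^2\psi_i)$ are supermartingales. So is $\exp\sum_{i<t}(\bar\psi_i/2-\psi_i)$, since $1-e^{-1}\ge\frac12$. By Ville's inequality and a union bound, with probability at least $1-\delta$ we have, for all $u,f,g,t$,
$$\Big|\sum_{i<t}\psi_i\xi_i\Big|\le u\sum_{i<t}\psi_i+\frac{\ell_u}{2u},\qquad\sum_{i<t}\bar\psi_i\le2\sum_{i<t}\psi_i+2\ell_u. \tag{B.6}$$
We work on this event.

**Optimism.** We have $Q^*=\mathcal TQ^*\in\mathcal H$. If $f\in\mathcal H_u$ is within $u$ of $Q^*$, then $\|f-\mathcal Tf\|_\infty\le2u$, so $f$ passes by (B.6). The element of $\mathcal H_\varepsilon$ nearest to $Q^*$ is therefore always a candidate, and $\mu_0V_{f_t}\ge\mu_0V^*-\varepsilon$.

Put $h_t(z)=(f_t-\mathcal Tf_t)(z,\pi_t(z))$ and $B_{t,u}=\{h_t>11u\}$. Telescoping along a trajectory of $\pi_t$ gives $(1-\gamma)\mu_0(V_{f_t}-V^{\pi_t})=d_th_t$. Since $h_t\le2$, we also have $h_t\le11\varepsilon+11\sum_uu\mathbf 1_{B_{t,u}}$. Therefore
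$$(1-\gamma)\,\mu_0(V^*-V^{\pi_t})\le12\varepsilon+11\sum_uu\,d_t(B_{t,u}). \tag{B.7}$$

**Large residuals have rarely been visited.** Let $f\in\mathcal H_u$ be a passing element within $2u$ of $f_t$, and let $g\in\mathcal H_u$ be within $u$ of $\mathcal Tf$. On $\{\psi_{fg}=1\}$ we have $f-\mathcal Tf>5u$. The test and (B.6) then give $\sum_{i<t}\psi_i\le\ell_u/u^2$, and hence $\sum_{i<t}\bar\psi_i\le4\ell_u/u^2$.

On the other hand, $f_t-\mathcal Tf_t>11u$ implies $f-\mathcal Tf>7u$, and so $\psi_{fg}=1$. Consequently,
$$\sum_{i<t}d_i(B_{t,u})\le\beta_u:=4|\mathcal A|\ell_u/u^2. \tag{B.8}$$

**Coverage.** Fix $m$, and put $\nu=\mu_0+\nu_m$ and $\kappa=1+\kappa_m$. Each $d_t$ is a mixture of $\mu_0$ and the laws $P_x$. So (3.2) gives $\|(d_t-\nu)_+\|\le\kappa/m$.

Let $p_t\in[0,1]$ be the density of $d_t\wedge\nu$ with respect to $\nu$, and put $H_t=\sum_{i<t}p_i$. For $\theta>0$, we have $\sum_tp_t\mathbf 1\{H_t\le\theta\}\le\theta+1$ pointwise. Also, (B.8) gives $\nu(B_{t,u}\cap\{H_t>\theta\})\le\beta_u/\theta$. Thus
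$$\sum_{t\le n}d_t(B_{t,u})\le\frac{n\kappa}m+\kappa(\theta+1)+\frac{n\beta_u}\theta .$$
Choosing $\theta=\sqrt{n\beta_u/\kappa}$ yields
$$\frac un\sum_{t\le n}d_t(B_{t,u})\le\frac{u\kappa}m+\frac{\kappa}n+4\sqrt{\frac{|\mathcal A|\kappa\ell_u}{n}}. \tag{B.9}$$

**Summing over scales.** Fix $b$ with $\alpha/(1+\alpha)<b<\min(\alpha,1)$. Then fix $c$ with $1/b<c<1/(\alpha(1-b))$. Since $r+\gamma\mathcal K\subset\mathcal H$, we have $e_k\lesssim k^{-\alpha}$, and hence $\kappa\lesssim m^{1-b}$.

At scale $u$, put $y=u/\varepsilon\in\{1,2,4,\dots\}$ and take $m=\lceil y^c\rceil$. Using $\ell_u\lesssim u^{-1/\alpha}\log(2/\delta)$ and the choice of $\varepsilon$, we obtain
$$\frac{u\kappa}m\lesssim\varepsilon\,y^{1-cb},\qquad\frac\kappa n\le\frac{|\mathcal A|\kappa\ell_u}n\lesssim\varepsilon^2\,y^{c(1-b)-1/\alpha}.$$
Both exponents of $y$ are negative, so the right side of (B.9) sums over the scales to $O(\varepsilon)$. Averaging (B.7) over $t$ completes the proof. ∎
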